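# Self-Correcting Models Forget: A Sharp Threshold for Hallucinated Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallucinated training fits a dynamics model to predict real states from states sampled in its own rollouts. Existing guarantees call for a separate model at every rollout depth, and a single model has been observed to degrade unless training rollouts are very short. This paper characterizes what the procedure learns. In every finite MDP, if a model is calibrated on its own $\gamma$-discounted rollouts, the influence of each sampled outcome decays geometrically, however long that outcome matters in the environment. The rate is at most $1/(2\gamma)$ for tabular models and $2/(3\gamma)$ under any representation. For each deterministic MDP we find the exact discount above which arbitrarily little noise causes a constant model error, and for invertible MDPs we list all tabular fixed points. We then give the largest safe truncation depth, the critical sampling temperature, and a guarantee for Hallucinated DAgger-MC with one model, full-depth rollouts and an arbitrary model class.

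## 1 Introduction

In model-based reinforcement learning (MBRL), a planner feeds a model's predictions back into the model, so small errors can grow. A popular remedy is to run the model beside the environment and train it to predict the next real state from its own sampled state. This idea appears as hallucinated replay (Talvitie, 2014), data as demonstrator (Venkatraman et al., 2015) and scheduled sampling (Bengio et al., 2015). Hallucinated DAgger-MC, or H-DAgger-MC, gives it a control guarantee, with the reward either known (Talvitie, 2017) or learned (Talvitie, 2018).

That guarantee compares the learner with the best model *on the data the learner generated*. It does not say whether those data remain informative. Talvitie (2017) found that a single model deteriorates as training rollouts lengthen, even when a perfect model is available. The failure was attributed to feedback through shared parameters, and the choice of a safe depth was left open. The theory therefore uses an "unrolled" model, with one component per depth. The experiments of Talvitie (2018) use one model and keep at most two examples from each rollout.

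This paper shows that the underlying difficulty is calibration. A model trained by a proper loss, such as log loss, hedges against its own past errors. Sampling from that hedge creates as many new errors as were inherited. We prove that this forces the model to forget, whether or not it is unrolled. We also prove that a single model suffices once the hedging is removed.

### 1.1 An Example

A lamp is on or off. The agent may wait, or pay $1/2$ to toggle it, and earns $1$ for each step the lamp is on. With a tiny probability $\eta>0$ per step, the lamp's state is redrawn uniformly. Rollouts start uniformly and use uniformly random actions. Let $\gamma=0.9$, and weight training examples by their discount.

Suppose a small fraction $c$ of the sampled inputs show the wrong state. A maximum likelihood model learns to contradict its input with probability $c$. Its next sample is then wrong with probability about $2c$. A fraction $\gamma$ of all inputs are such samples, so $c$ turns into roughly $2\gamma c$.

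Even when it starts from the true model, training converges to a model that follows the lamp's rule with probability at most $1/9$ and otherwise guesses (Theorem 8). This holds for every $\eta>0$. A rollout planner with the true model gives toggling in the dark an advantage of about $0.9-0.5$. With the learned model the advantage is at most $0.1-0.5$, so the agent never touches the switch.

No reward model restores accurate predictions. At depth $t$, every reward function has expected absolute error at least $\frac12(1-9^{1-t})$, while ignoring the state gives $\frac12$.

Section 3 shows that this behavior is general and locates its threshold. Section 4 discusses earlier work and analyzes three remedies.

## 2 Background

We consider Markov decision processes (MDPs) with finite state set $\mathcal S$, finite action set, and rewards $R(s,a)\in[0,M]$. The transition matrix for action $a$ is $P_a$. It acts on functions by $(P_af)(x)=\sum_yP_a(x,y)f(y)$. When $P$ is deterministic, $\sigma(x,a)$ denotes the next state.

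A *parallel rollout* starts at $s_1=z_1\sim\xi$. It executes the same actions in the environment and in a model $\hat P$, drawing $s_{t+1}\sim P_{a_t}(s_t,\cdot)$ and $z_{t+1}\sim\hat P_{a_t}(z_t,\cdot)$ independently. The actions come from a *blind* policy $\rho$, one that ignores states.

### 2.1 Bounding Planning Performance

In iteration $n\le N$, H-DAgger-MC computes a policy $\hat\pi_n$ by one-ply Monte Carlo planning to depth $T$ in its current model $(\hat P_n,\hat R_n)$. It then gathers parallel rollouts of that model. Their starting points come from a mixture based on $\hat\pi_n$, the initial distribution $\mu$ and an exploration distribution $\nu$. Write $\mathbf E_n$ for expectation over these rollouts. The average *hallucinated reward error* is
$$\epsilon_{hrwd}=\frac1N\sum_{n=1}^N\sum_{t=1}^T\gamma^{t-1}\,\mathbf E_n\big|R(s_t,a_t)-\hat R_n(z_t,a_t)\big|.$$

**Lemma 1** (Talvitie, 2018, Lemma 7). *Let $P$ be deterministic, and let $\bar\pi$ be the uniform mixture of $\hat\pi_1,\dots,\hat\pi_N$. For every policy $\pi$,*
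$$\mathbf E_{s\sim\mu}\big[V^\pi(s)-V^{\bar\pi}(s)\big]\le\frac{4c^\pi_\nu}{1-\gamma}\,\epsilon_{hrwd}+\epsilon_{mc}.$$

Here $c^\pi_\nu$ is the largest ratio of the discounted state-action distribution of $\pi$ to $\nu$. The term $\epsilon_{mc}$ is the planner's own error as defined there, due to Monte Carlo sampling and the Bellman residual of the rollout policy's value. The lemma does not depend on how the models were trained.

### 2.2 Fixed Points of Hallucinated Training

Until Section 4.3, $\xi$ is fixed and $\rho$ draws actions independently from a distribution with full support. As in Lemma 1, we work with exact expectations.

Draw a depth $\tau$ with probabilities $w_1,w_2,\dots$ and write
$$(s,z,a,s',z')=(s_\tau,z_\tau,a_\tau,s_{\tau+1},z_{\tau+1}).$$
The training input is $(z,a)$ and the label is $s'$. Unless stated otherwise, $w_t=(1-\gamma)\gamma^{t-1}$ with $0<\gamma<1$. For these weights,
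$$\mathrm{law}(s,z)=(1-\gamma)\,\mathrm{law}(s_1,s_1)+\gamma\,\mathrm{law}(s',z').\tag{1}$$
Let $D$ be the law of $s$. We take all states to be reachable from $\xi$, so $D>0$. Inner products and norms are those of $L^2(D)$.

A *representation* is any function $\phi(z,a)$. A model is *self-consistent for $\phi$* if, under its own rollouts,
$$\hat P_a(z,\cdot)=\Pr\big(s'=\cdot\mid\phi(z,a),a\big)\quad\text{almost surely.}$$
Refitting such a model by any strictly proper loss leaves it unchanged. We call it a *tabular fixed point* if $\phi(z,a)=z$. We call it *calibrated* if it is self-consistent for some $\phi$. Taking $\phi$ to be the prediction itself shows that this is ordinary calibration, conditional on the action.

The training distribution is continuous in $\hat P$. So if repeated refitting converges, with or without data aggregation, its limit is self-consistent. Self-consistent models exist for every $\phi$ by Kakutani's theorem, because the set of best fits is nonempty and convex and has a closed graph.

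Calibrated models may be badly misspecified, since $\phi$ can discard any information. The definition also covers a model that evolves only an observation or latent code $\phi(s)$. Such a model can be lifted to $\mathcal S$ by sampling from $\Pr(s'=\cdot\mid\phi(z),a)$, which leaves its code process unchanged.

## 3 Calibration Forces Forgetting

For a function $f$ on states, define the variance introduced by one real transition and by one sampled transition:
$$v(f)=\mathbf E\,\mathrm{Var}\big(f(s')\mid s,a\big),\qquad \hat v(f)=\mathbf E\,\mathrm{Var}\big(f(z')\mid z,a\big).$$
Our main tool is the operator $(Kf)(x)=\mathbf E[f(s)\mid z=x]$, which records what a sampled state says about the real one.

**Lemma 2.** *Let $\hat P$ be calibrated. Then $z\sim D$, and $K$ is self-adjoint with spectrum in $[0,1]$. There are orthogonal projections $\Phi_a$, equal to $I$ in the tabular case, such that $\hat P_a=\Phi_aKP_a$. For every $f$,*
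$$\langle f,Kf\rangle=(1-\gamma)\,\mathbf E_\xi f^2+\gamma\,\mathbf E_a\|\hat P_af\|^2,\tag{2}$$
$$\langle f,(I-K)f\rangle=\gamma\,\hat v(f),\tag{3}$$
$$\hat v(f)=v(f)+\mathbf E_a\big[\|P_af\|^2-\|\hat P_af\|^2\big]\ge v(f).\tag{4}$$

*Proof.* Given $(\phi(z,a),a)$, the states $s'$ and $z'$ are independent and both have law $\hat P_a(z,\cdot)$. Hence $(s',z')$ is exchangeable, and by (1) so is $(s,z)$. It follows that $z\sim D$ and that $K$ is a self-adjoint contraction.

The action $a$ is independent of $(s,z)$, so
$$\mathbf E[f(s')f(z')]=\mathbf E_a\|\hat P_af\|^2.$$
With (1) this gives (2), which shows that $K$ is positive semidefinite. Also $\mathbf E[f(s')\mid z,a]=(KP_af)(z)$. Conditioning further on $\phi(\cdot,a)$ is an orthogonal projection $\Phi_a$.

Finally,
$$v(f)=\mathbf Ef(s')^2-\mathbf E_a\|P_af\|^2,\qquad \hat v(f)=\mathbf Ef(s')^2-\mathbf E_a\|\hat P_af\|^2.$$
These give (4), since $\Phi_aK$ is a contraction. Subtracting (2) from $\|f\|^2=(1-\gamma)\mathbf E_\xi f^2+\gamma\,\mathbf Ef(s')^2$ gives (3). ∎

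For random actions, let $f_t=\hat P_{a_1}\cdots\hat P_{a_t}f$ be the model's $t$-step prediction of $f$. Then $\hat v(f_t)$ measures how much one sampled transition influences $f$ after $t$ further steps.

**Theorem 3.** *In every finite MDP, for every $\xi$, $f$ and $t$,*
$$\mathbf E\,\hat v(f_t)\le\Big(\frac1{2\gamma}\Big)^t\hat v(f)\qquad\text{for every tabular fixed point,}$$
$$\mathbf E\,\hat v(f_t)\le2\Big(\frac2{3\gamma}\Big)^t\hat v(f)\qquad\text{for every calibrated model.}$$

*Proof.* Fix $a$, and put $g=P_af$ and $h=\hat P_af$.

In the tabular case $h=Kg$. For $k\in[0,1]$ we have $k^2(1-k)\le\frac12(1-k^2)$. So by (3),
$$\gamma\,\hat v(h)=\langle g,K^2(I-K)g\rangle\le\tfrac12\big(\|g\|^2-\|h\|^2\big).$$
Averaging over $a$ and using (4) gives $\mathbf E_a\hat v(\hat P_af)\le\hat v(f)/(2\gamma)$. This holds for every $f$ and the actions are independent, so it can be iterated.

In the general case we track a different quadratic form,
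$$W(f)=\langle f,(I-K^2)f\rangle.$$
By (3), $\gamma\hat v\le W\le2\gamma\hat v$. Since $h=\Phi_aKg$, we have $\|h\|^2=\langle Kh,g\rangle$. Therefore
$$0\le\|g-Kh\|^2=\|g\|^2-\|h\|^2-W(h).$$

Let $X(f)=\gamma\,\mathbf E_aW(\hat P_af)$, a positive semidefinite quadratic form. The last display, with (3) and (4), gives the first bound below. The inequality $W(h)\le\|h\|^2$, with (2), gives the second:
$$X(f)\le\langle f,(I-K)f\rangle,\qquad X(f)\le\langle f,Kf\rangle.$$

Split $f=f'+f''$, where
$$f'=5K(I+4K)^{-1}f,\qquad f''=(I-K)(I+4K)^{-1}f.$$
Cauchy–Schwarz gives $X(f)\le\frac65X(f')+6X(f'')$. Apply the first bound to $f'$ and the second to $f''$. On an eigenspace of $K$ with eigenvalue $k$, the resulting coefficient is
$$\frac{30k^2(1-k)+6k(1-k)^2}{(1+4k)^2}=\frac{6k(1-k)}{1+4k}\le\frac23(1-k^2).$$
The inequality holds because $(1+4k)(1+k)-9k=(2k-1)^2$. Thus $\mathbf E_aW(\hat P_af)\le\frac2{3\gamma}W(f)$. Iterating and comparing $W$ with $\hat v$ completes the proof. ∎

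The rates do not depend on the environment. This is helpful when the sampled outcome is a spurious detail. But the model cannot tell its own errors from real differences between the same states, so it erases both.

To make this precise, let $\dot Q_a$ be the map that a transition matrix $Q_a$ induces on functions modulo constants. Define the *memory rate*
$$\lambda(Q)=\lim_{t\to\infty}\big(\mathbf E\|\dot Q_{a_1}\cdots\dot Q_{a_t}\|^2\big)^{1/t}.$$
The expectation is within constant factors of $\|(\mathbf E_a\,\dot Q_a\otimes\dot Q_a)^t\|$. Hence $\lambda(Q)$ is the spectral radius of $\mathbf E_a\,\dot Q_a\otimes\dot Q_a$, and it is continuous in $Q$.

For deterministic dynamics, $\lambda$ is the decay rate of the probability that random actions have not yet merged all starting states. It equals $1$ whenever some two states can never be merged.

**Corollary 4.** *Suppose that, for some $\eta>0$, every row of every $P_a$ is at least $\eta D$, or that the same holds for $\hat P$. Let $c=1/(2\gamma)$ for a tabular fixed point and $c=2/(3\gamma)$ for a calibrated model. Then for all $f$ with values in $[0,M]$,*
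$$\mathbf E\,\mathrm{Var}_D(f_t)\le\frac{M^2c^t}{2\eta}.$$
*In particular, $\lambda(\hat P)\le c$.*

*Proof.* A variance is a minimum of mean squared deviations, so the hypothesis and (4) give $\hat v\ge\eta\,\mathrm{Var}_D$. Apply Theorem 3 and $\hat v(f)\le M^2/4$. Taking $f$ to be each state's indicator gives the last claim. ∎

When $c<1$, the model loses its starting state in $O(\log(1/\eta))$ steps, although the environment may retain it for about $1/\eta$ steps. The function $f$ can be any bounded reward model, so reward learning cannot recover what is lost.

Unrolling does not avoid this. Let $\hat v_j$ be the variance introduced by the component $\hat P^j$ at depth $j$.

**Corollary 5.** *If each component of an unrolled model is calibrated at its own depth, then*
$$\mathbf E\,\hat v_j\big(\hat P^{j+1}_{a_{j+1}}\cdots\hat P^{j+t}_{a_{j+t}}f\big)\le2(2/3)^t\,\hat v_{j+t}(f).$$
*For tabular components the factor is $2^{-t}$.*

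*Proof.* Define $K$ and the norm separately at each depth. Each pair $(s_{i+1},z_{i+1})$ is conditionally independent and identically distributed. So (2) and (3) hold with $\gamma=1$, with their left sides at depth $i+1$ and their right sides at depth $i$. The factorization of $\hat P^i_a$ and equation (4) hold at depth $i$. The proof of Theorem 3 uses only these facts, and each application now moves by one depth. ∎

For the lamp, let $k_t$ be the correlation between $s_t$ and $z_t$. An unrolled tabular model has $k_{t+1}=(1-\eta)^2k_t^2$, so $k_t=(1-\eta)^{2^t-2}$. The true model has $k_t=(1-\eta)^{2t-2}$.

### 3.1 The Threshold of a Deterministic Environment

The tabular constant in Theorem 3 is exact in every deterministic MDP. Let $U$ be the matrix with uniform rows, and put $P^\eta_a=(1-\eta)P_a+\eta U$.

**Theorem 6.** *Let $P$ be deterministic.*

*(a) If $2\gamma\lambda(P)<1$, every tabular fixed point for $P^\eta$ is within $O(\eta)$ of $P$. For $\eta=0$, the only one is $P$.*

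*(b) If $2\gamma\lambda(P)>1$, there is a $\delta>0$ such that, for all $\eta\in(0,1]$, every tabular fixed point for $P^\eta$ is at distance at least $\delta$ from $P$. A fixed point this far from $P$ also exists for $\eta=0$.*

*Proof.* (a) Work in $P^\eta$, and let
$$B(f)=\langle f,(I-K)f\rangle=\tfrac12\mathbf E\big(f(s)-f(z)\big)^2.$$
Write $\mathrm{osc}(f)=\max f-\min f$. We have $v(f)\le\eta\,\mathrm{osc}(f)^2$ and $I-K^2\preceq2(I-K)$. Also $P^\eta_af$ equals $(1-\eta)P_af$ plus a constant. So (3) and (4) give
$$B(f)\le\gamma\eta\,\mathrm{osc}(f)^2+2\gamma\,\mathbf E_aB(P_af).$$
Iterate this inequality. Since $B\le\mathrm{osc}^2$ and $2\gamma\lambda(P)<1$, the remainder vanishes and
$$B(f)\le\gamma\eta\sum_{t\ge0}(2\gamma)^t\,\mathbf E\,\mathrm{osc}(P_{a_1}\cdots P_{a_t}f)^2=O(\eta).$$
Summing over state indicators gives $\sum_xD(x)(1-K(x,x))=O(\eta)$. The distribution $D$ is positive and continuous in $\eta\in[0,1]$, hence bounded below. So $K=I+O(\eta)$ and $\hat P_a=KP^\eta_a=P_a+O(\eta)$.

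(b) For $\eta>0$, the rows of $P^\eta$ are at least $(\eta/|\mathcal S|)D$. Corollary 4 places every tabular fixed point in the set $\{Q:\lambda(Q)\le1/(2\gamma)\}$. This set is closed, does not depend on $\eta$, and excludes $P$. A limit point of fixed points as $\eta\to0$ lies in the same set, and by continuity it is a fixed point for $P$. ∎

### 3.2 What the Model Retains

When the dynamics preserve the uniform distribution, we can describe the fixed points for general depth weights. Assume $w_1,w_2>0$. Let
$$G(u)=\sum_tw_tu^{t-1},\qquad m=\sum_t(t-1)w_t,$$
and let $q$ be the smallest solution of $G(q)=q$ in $[0,1]$.

An example at depth $t$ depends on $t-1$ sampled transitions, each of which was learned from earlier examples. This suggests a Galton–Watson process with offspring generating function $G$, whose extinction probability is $q$. We use these standard facts (Athreya & Ney, 1972):

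- $q=1$ exactly when $m\le1$;
- $G(u)>u$ on $[0,q)$ and $G(u)<u$ on $(q,1)$;
- $G'(q)<1$ when $q<1$.

For discounted weights, $q=\min\{1,(1-\gamma)/\gamma\}$.

Call a partition of $\mathcal S$ *closed* if the current block and action determine the next block. Let $\Pi$ be the matrix that redraws a state uniformly within its block.

**Theorem 7.** *Let every $P_a$ be doubly stochastic, and let $\xi$ be uniform.*

*(a) For every calibrated model there is a closed partition such that, for all actions and action sequences,*
$$\hat P_a\Pi=P_a\Pi,\qquad\|\hat P_{a_1}\cdots\hat P_{a_t}(I-\Pi)\|\le q^t.$$

*(b) If every $P_a$ is a permutation matrix, the tabular fixed points are exactly the models*
$$\hat P_a=\big(qI+(1-q)\Pi\big)P_a,$$
*where $\Pi$ ranges over the closed partitions.*

*Proof.* We first show that each $z_t$ is uniform. Let $\bar P=\mathbf E_a\hat P_a$. Calibration makes $z'$ uniform, so $\xi\sum_tw_t\bar P^t=\xi$. The row vectors fixed by $\sum_tw_t\bar P^t$ form a space that is invariant under $\bar P$. An eigenvalue $\zeta$ of $\bar P$ on this space has $|\zeta|\le1$ and $\sum_tw_t\zeta^t=1$. Since $w_1>0$, this forces $\zeta=1$. The powers of $\bar P$ are bounded, so $\bar P$ is the identity on this space, and $\xi\bar P=\xi$.

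Let $(C_tf)(x)=\mathbf E[f(s_t)\mid z_t=x]$. Then
$$C_1=I,\qquad C_{t+1}=\mathbf E_a\hat P_a^*C_tP_a,\qquad K=\sum_tw_tC_t,\qquad\hat P_a=\Phi_aKP_a,\tag{5}$$
and all these operators are contractions.

Let $F$ be the space of functions with $f(s)=f(z)$ almost surely. These are the functions constant on the blocks of some partition, and its matrix $\Pi$ is the orthogonal projection onto $F$. Both $K$ and $K^*$ fix $F$, so $K$ preserves $F^\perp$.

The vector $Kf$ is an average of vectors of norm at most $\|f\|$, with positive weight on $f$. So $\|Kf\|=\|f\|$ forces $Kf=f$. In that case $\mathbf E(f(s)-f(z))^2=0$, and $f\in F$. Hence the norm $\omega$ of $K$ on $F^\perp$ is less than $1$.

Now let $f\in F$. Since $w_2>0$, we have $f(s_2)=f(z_2)$ almost surely, and so
$$\mathbf E_a\langle\hat P_af,P_af\rangle=\|f\|^2.$$
This forces $\hat P_af=P_af$ and $\|P_af\|=\|f\|$ for every $a$. Then $\|KP_af\|\ge\|\hat P_af\|=\|P_af\|$, so $P_af\in F$.

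Given $(s_1,a_1)$, the variables $f(s_2)$ and $f(z_2)$ are independent and equal, hence constant. Their value $(P_{a_1}f)(s_1)$ depends on $s_1$ only through its block. So the partition is closed.

Both $P_a$ and $\hat P_a$ map $F$ isometrically onto itself. A contraction $Q$ with this property satisfies $Q^*Qf=f$ on $F$, and therefore preserves $F^\perp$. We may thus restrict (5) to $F^\perp$. There $\|\hat P_a\|\le\omega$ and $\|C_t\|\le\omega^{t-1}$, so $\omega\le G(\omega)$. Since $\omega<1$, we get $\omega\le q$. This proves (a).

For (b), remain on $F^\perp$ and put $\Delta=\|K-qI\|$. Now $P_a$ is orthogonal and $\hat P_a=KP_a$, so
$$\|C_{t+1}-q^tI\|\le\|K^*C_t-q^tI\|\le\omega\|C_t-q^{t-1}I\|+q^{t-1}\Delta.$$
By induction this is at most $\Delta\sum_{i=0}^{t-1}\omega^iq^{t-1-i}$. Summing with weights $w_{t+1}$ and using $G(q)=q$ gives $\Delta\le L\Delta$, where
$$L=\frac{q-G(\omega)}{q-\omega}\ \text{ if }\omega<q,\qquad L=G'(q)\ \text{ if }\omega=q.$$
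In both cases $L<1$. Hence $\Delta=0$ and $K=qI+(1-q)\Pi$.

Conversely, take a model of the stated form. Each $P_a$ permutes the blocks. At depth $t$, no redraw has occurred with probability $q^{t-1}$, and then $z_t=s_t$. Otherwise $z_t$ is uniform in the block of $s_t$. So $K=G(q)I+(1-G(q))\Pi$, and refitting returns the same model. ∎

When $m>1$, a calibrated model may track some abstraction perfectly, but everything else decays at rate $q$ or faster. Nothing in between is possible. The next result shows that training does reach the most forgetful fixed point.

**Theorem 8.** *Let the environment be $P^\eta$, with $0\le\eta<1$ and every $P_a$ a permutation matrix, and let $\xi$ be uniform. Start from $x_1P+(1-x_1)U$, where $x_1\in[0,1]$ and either $x_1<1$ or $\eta>0$. Repeatedly refit a tabular model to the latest batch of rollouts, or to all batches so far.*

*The $n$th model is $x_nP+(1-x_n)U$, and $x_n$ converges to a limit $x(\eta)\le q$. Moreover $x(\eta)\to x(0)=q$ as $\eta\to0$.*

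*Proof.* Put $\theta=1-\eta$ and consider the model with parameter $x$. With probability $(\theta x)^{t-1}$, neither rollout has been redrawn by depth $t$, and $s_t=z_t$. Otherwise the two states are independent and uniform. So the fit to one batch has parameter $J(x)=\theta G(\theta x)$, and
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ(x_n),\qquad\alpha_n=1\ \text{ or }\ \alpha_n=1/n.$$

The map $J$ is increasing and convex, with $J(0)>0$. Let $x(\eta)$ be its smallest fixed point. Then $J(x)>x$ below $x(\eta)$ and $J(x)<x$ above it, except at $x=\theta=1$. So the sequence moves monotonically toward $x(\eta)$. Its limit is a fixed point of $J$ because $\sum_n\alpha_n=\infty$.

Since $J(q)\le q$, we have $x(\eta)\le q$. As $\eta$ decreases to $0$, $x(\eta)$ increases to a fixed point of $G$, which must be $q$. ∎

## 4 Implications for MBRL

The closest earlier result is due to Huszár (2015). It shows, for stochastic sequences of length two, that scheduled sampling is inconsistent and in the extreme ignores the first symbol. That argument concerns randomness that is already substantial. The results above concern what repeated self-correction does to arbitrarily little randomness, including that of a misspecified model in a deterministic world. Jiang (2024) gives different counterexamples for multi-step reward prediction losses.

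The factor of two from sampling a posterior is classical (Cover & Hart, 1967). Our fixed points are performatively stable points in the sense of Perdomo et al. (2020), who give sufficient conditions for retraining to converge. Bertrand et al. (2024) prove local stability for generative models retrained on a mixture of real and synthetic data. In our setting every label is real, and only the inputs are synthetic. Błasiok et al. (2023) study when minimizing a proper loss yields calibration.

The analysis suggests three remedies: shorten the rollouts, sharpen the samples, or change the loss.

### 4.1 Truncating the Rollouts

**Theorem 9.** *Let $P$ be deterministic. If $w_t\ge\sum_{j>t}w_j$ for all $t$, then every tabular fixed point has $z=s$ and $z'=s'$ almost surely. For equal weights on the first $k$ depths, this conclusion holds in all deterministic environments if and only if $k\le2$.*

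*Proof.* Let $u(x,a)=1-\hat P_a(x,\sigma(x,a))$. Let $b_j=\mathbf E[u(z_j,a_j)\mathbf 1\{z_j=s_j\}]$, the probability that the rollouts agree at depth $j$ and then separate. We have $\Pr(z_t\ne s_t)\le\sum_{j<t}b_j$. By self-consistency,
$$\mathbf E\,u(z,a)=\Pr\big(s'\ne\sigma(z,a)\big)\le\Pr(z\ne s)\le\sum_jb_j\sum_{t>j}w_t\le\mathbf E\big[u(z,a)\mathbf 1\{z=s\}\big].$$
So $u(z,a)=0$ almost surely on $\{z\ne s\}$. On the event $\{s'\ne\sigma(z,a)\}$ we have $z\ne s$, and self-consistency gives $u(z,a)>0$. That event is therefore null. Hence $\mathbf E\,u(z,a)=0$, and the display gives $z=s$ and then $z'=s'$. This covers $k\le2$.

For $k\ge4$ we have $m=(k-1)/2>1$, and Theorem 7(b) provides inexact fixed points.

For $k=3$, take the cycle $0\to1\to2\to0$, with one action and starting state $0$. The three labels are $1,2,0$. Suppose $z_2$ and $z_3$ have laws $p$ and $r$. Then the fitted model is
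$$\hat P(i,\cdot)\propto\big(r_i,\ \mathbf 1\{i=0\},\ p_i\big).$$
It is a fixed point if $p=\hat P(0,\cdot)$ and $r=p\hat P$. For $0<x\le1/5$, put $y=(1-x)/(1+x)$ and
$$p=(x,\ y,\ xy),\qquad r=(x/y,\ xy,\ 1-x/y-xy).$$
These are probability vectors, and they satisfy $p=\hat P(0,\cdot)$ and $r_1=(p\hat P)_1$. It remains to arrange $r_0=(p\hat P)_0$. After division by $x$, this reads
$$\frac1y=x+\frac y{1+x}+\frac{y\,r_2}{r_2+xy}.$$
As $x\to0$, the left side tends to $1$ and the right side to $2$. At $x=1/5$, they equal $3/2$ and $\frac15+\frac59+\frac{34}{63}<\frac32$. So there is a solution with $x>0$, and it gives an inexact fixed point. ∎

The depth of two that Talvitie (2018) adopted on empirical grounds is thus the largest that is always safe for a tabular model.

### 4.2 Lowering the Sampling Temperature

Return to discounted weights. Suppose the learner fits $p=\Pr(s'=\cdot\mid\phi(z,a),a)$ but samples in proportion to $p^\beta$, for some $\beta\ge1$. Call a fixed point of this procedure *$\beta$-consistent*. Define
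$$\kappa_\beta=\sup_{0<x\le1}\frac{1+x^{\beta-1}}{1+x^\beta},\qquad\epsilon_\phi=\min_d\Pr\big(d(\phi(s,a),a)\ne s'\big).$$
Thus $\epsilon_\phi$ is the best one-step error that the representation allows on real inputs.

**Theorem 10.** *If $\gamma\kappa_\beta<1$, then in every MDP and for every $\phi$, each $\beta$-consistent model satisfies*
$$\Pr(z'\ne s')\le\frac{\kappa_\beta\,\epsilon_\phi}{1-\gamma\kappa_\beta}.$$
*If $\gamma\kappa_\beta>1$, the noiseless lamp has an inexact $\beta$-consistent tabular model, although $\epsilon_\phi=0$.*

*Proof.* Let $p_1$ be the largest entry of $p$, and put $x_i=p_i/p_1$. Outcome $i\ne1$ is sampled with probability at most $x_i^\beta/(1+x_i^\beta)$. So the sampler's error exceeds the least possible error, $1-p_1$, by at most
$$p_1\sum_{i\ne1}\frac{x_i^\beta(1-x_i)}{1+x_i^\beta}\le(\kappa_\beta-1)\,p_1\sum_{i\ne1}x_i=(\kappa_\beta-1)(1-p_1).$$
Let $e=\Pr(z'\ne s')$. By (1), $\Pr(z\ne s)=\gamma e$. The predictor attaining $\epsilon_\phi$ therefore has error at most $\gamma e+\epsilon_\phi$ on sampled inputs. Hence $e\le\kappa_\beta(\gamma e+\epsilon_\phi)$, which is the first claim.

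If $\gamma\kappa_\beta>1$, continuity gives an $x\in(0,1)$ with $\gamma(1+x^{\beta-1})=1+x^\beta$. Let the model invert the lamp's true next state with probability $u=x^\beta/(1+x^\beta)$. By (1), $c=\Pr(z\ne s)$ is the unique solution of
$$c=\gamma\big(c(1-u)+(1-c)u\big).$$
Substitution shows that $c=x/(1+x)$. By symmetry the fitted distribution is $(1-c,c)$, and sharpening it returns $(1-u,u)$. ∎

We have $\kappa_1=2$ and $\kappa_\beta\le1+1/\beta$, so any temperature $1/\beta<(1-\gamma)/\gamma$ is safe. At $\gamma=0.9$, temperature $1/4$ is safe and $1/3$ is not.

### 4.3 Hallucinated DAgger-MC with a Single Model

Finally, return to the setting of Section 2.1. The environment is deterministic, $\rho$ is any blind policy, and the starting distribution changes with the plan. The dynamics class $\mathcal P$ is arbitrary, and its models may generate states outside $\mathcal S$. The reward class $\mathcal R$ takes values in $[0,M]$.

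Use one model $\hat P_n$ at all depths, and train it online with the loss
$$\ell_n(Q)=\sum_{t=1}^{T-1}\gamma^t\,\mathbf E_n\big[1-Q_{a_t}(z_t,s_{t+1})\big].$$
This is the hallucinated error of Talvitie (2017). It is linear in $Q$, so it does not reward hedging. Define
$$\epsilon_{hal}=\inf_{Q\in\mathcal P}\frac1N\sum_n\ell_n(Q),\qquad\delta_P=\frac1N\sum_n\ell_n(\hat P_n)-\epsilon_{hal}.$$
Let $\delta_R$ be the corresponding average regret of the reward learner for hallucinated reward error.

Let $\epsilon_{one}$ be the same infimum as $\epsilon_{hal}$, but with $s_t$ in place of $z_t$. Likewise, let $\epsilon_{rwd}$ be the least average discounted reward error in $\mathcal R$ on real states. Both vanish when the classes contain perfect models.

**Theorem 11.** *With a single dynamics model, for every $\gamma<1$, every depth $T$ and every policy $\pi$,*
$$\mathbf E_{s\sim\mu}\big[V^\pi(s)-V^{\bar\pi}(s)\big]\le\frac{4c^\pi_\nu}{1-\gamma}\left(\epsilon_{rwd}+\delta_R+M\min\Big\{\epsilon_{hal}+\delta_P,\ \frac{\epsilon_{one}+\delta_P}{1-\gamma}\Big\}\right)+\epsilon_{mc}.$$

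*Proof.* Let $e_t$ be the probability that $z_t\ne s_t$, averaged over iterations. Then $e_1=0$. The learner's average loss is
$$e=\sum_{t=1}^{T-1}\gamma^te_{t+1}=\epsilon_{hal}+\delta_P.$$
Replacing $z_t$ by $s_t$ changes a comparator's loss only when they differ, and then by at most $1$. Hence
$$\epsilon_{hal}\le\epsilon_{one}+\sum_{t=1}^{T-1}\gamma^te_t\le\epsilon_{one}+\gamma e.$$
Combining the two displays gives $(1-\gamma)e\le\epsilon_{one}+\delta_P$.

The same replacement for reward models gives
$$\epsilon_{hrwd}\le\delta_R+\epsilon_{rwd}+M\sum_{t=1}^T\gamma^{t-1}e_t=\delta_R+\epsilon_{rwd}+Me.$$
Now apply Lemma 1. ∎

The first term of the minimum keeps the benefit of self-correction. The second matches the order of the bound for one-step training (Ross & Bagnell, 2012), and its benchmark involves no sampled states. With no-regret learners and perfect models available, all model error therefore vanishes.

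For finite $\mathcal P$, exponential weights applied to mixtures of transition matrices gives $\delta_P\le\frac1{1-\gamma}\sqrt{\ln|\mathcal P|/(2N)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Regret in log loss is no substitute. The inexact fixed points of Theorem 7(b) have zero log-loss regret forever.

## 5 Conclusion

A model that is calibrated on its own long rollouts corrects its errors by forgetting, and it forgets real information at the same rate. For tabular models of a deterministic environment, the transition occurs at $2\gamma\lambda(P)=1$. Unrolling does not prevent forgetting, and it is unnecessary when the loss does not reward hedging.

Several questions remain. The forgetting results concern exact fits and jointly calibrated predictions. They do not cover general per-pixel models, such as those in the experiments of Talvitie (2018), although Theorem 11 does. We do not know whether the constant $2/3$ in Theorem 3 can be lowered to $1/2$. Finally, the remedies in Section 4 suit environments that are deterministic or nearly so, and they do not provide consistent self-correction when the environment is substantially random.
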